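# Exact penalty for concave programs over arbitrary polyhedra and sharp global error bounds for concave constraints of power type

Claude

*Autonomous unpublished manuscript*

**Abstract** We study feasible programs with finitely many concave inequality constraints over a polyhedral convex set, which may be unbounded. For a concave objective with finite optimal value, we prove that the usual penalty is exact if and only if the penalized function is bounded below for some value of the parameter. Neither continuity nor a constraint qualification is needed, and the threshold is explicit. For constraints of power type, a class containing all concave quadratic functions, we prove the global error bound $d(x,S)\le\tau\,(p(x)+p(x)^\gamma)$, where $S$ is the feasible set and $p$ is the constraint violation. We also determine the least exponent $\gamma\ge1$ of each such system. For $m$ concave quadratics in $n$ variables it is a power of two, and its largest possible value is $2^{\min\{m,n\}-1}$.

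**Keywords** DC programming · Concave programming · Reverse convex constraints · Exact penalty · Global error bounds

**Mathematics Subject Classification** 90C20 · 90C26 · 90C30 · 90C31

## 1 Introduction

This paper is about the nonconvex program

$$\alpha:=\inf\{f(x):\ x\in K,\ h_j(x)\le0,\ j=1,\dots,m\},\tag{P}$$

where $K\subset\mathbb R^n$ is a nonempty polyhedral convex set and $h_1,\dots,h_m$ are finite concave functions on $K$. Such constraints model 0–1 variables, linear complementarity and the exclusion of convex regions. Let $S$ be the feasible set and put

$$p(x):=\max\{0,h_1(x),\dots,h_m(x)\}.$$

For $\tau\ge0$ the penalized problem is

$$\alpha(\tau):=\inf\{f(x)+\tau p(x):\ x\in K\}.\tag{P$_\tau$}$$

Two problems are called *equivalent* when their optimal values and their solution sets coincide. The penalty $p$ is *exact* if (P) and (P$_\tau$) are equivalent for all large $\tau$. Since $p\le\sum_j\max\{0,h_j\}\le mp$, using the sum of the violations would lead to the same notion.

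Our starting point is the work of Le Thi, Pham Dinh and Ngai [1], which extends [2]. Their Theorem 1 gives exact penalty, with an explicit threshold, when $K$ is bounded, there is one constraint, and the objective and the constraint are continuous and concave. Their Theorems 4, 5 and 7 give a Lipschitz error bound, and exact penalty for Lipschitz objectives. There again $K$ is bounded, and the single constraint is a sum of minima of differentiable concave functions.

The same authors later obtained error bounds for concave systems and for nonconvex quadratic functions over polyhedral sets [3]. (We know [3] through its abstract only.) Local error bounds for smooth concave systems also follow from pseudonormality and quasinormality [4,5]. We therefore regard the existence of a Lipschitz error bound on bounded sets as known.

Such a bound does not settle exactness when $K$ is unbounded or $f$ is not Lipschitz. For general problems, exactness amounts to boundedness from below together with a calmness property, which has to be verified [6]. Jiao, Pham and Tuyen [7, Theorem 4.1] show that boundedness from below suffices for locally Lipschitz data, under the Mangasarian–Fromovitz condition and a regularity condition at infinity.

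Global error bounds are known for affine systems [8], for convex quadratic systems [9,10] and, under further conditions, for convex polynomial systems [11] and piecewise affine functions [12]. Recent local results for convex systems are in [13]. For convex quadratics, the bound of Wang and Pang [10] has the form $\tau(p+p^{1/2^d})$, so it departs from Hoffman's bound at small residuals. We shall see that for concave quadratics the departure occurs only at large residuals.

Assume that $S\ne\emptyset$. Our main results, which to our knowledge are new, are the following.

1. Let $f$ be concave and $\alpha$ finite. For any $K$ and any number of concave constraints, $p$ is exact if and only if $\alpha(\tau)>-\infty$ for some $\tau$ (Theorem 2). For bounded $K$ we obtain a threshold which recovers that of [1, Theorem 1] when $m=1$ (Theorem 3).
2. Let the constraints be of power type, as defined in Sect. 3.2. Then $d(x,S)\le\tau(p(x)+p(x)^\gamma)$ on all of $K$. A finite reduction of the recession cone of $K$ gives the least exponent $\gamma\ge 1$ for each individual system (Theorem 4).

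Section 2 proves a decomposition of nearly feasible points and deduces the first result. Section 3 deals with error bounds. Section 4 applies both to objectives that are not concave.

Throughout, $\|\cdot\|$ is the Euclidean norm and $t^+:=\max\{t,0\}$. We write $\operatorname{co}$, $\operatorname{ri}$ and $0^+K$ for the convex hull, the relative interior and the recession cone of $K$.

## 2 Exact penalty in concave programming with several constraints

We use the following facts from [14].

- The set $K$ has finitely many faces, and the relative interiors of the nonempty faces partition $K$ (Theorems 18.2 and 19.1).
- A finite concave function on $K$ is lower semicontinuous relative to $K$ (Theorems 10.2 and 20.5).
- Its restriction to a face $F$ is continuous, and has a supergradient, at each point of $\operatorname{ri}F$ (Theorems 10.1 and 23.4).

In particular, $p$ is lower semicontinuous. We exclude the trivial case $p\equiv0$.

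To cover the equality-constrained problem of [1], we fix in this section a closed set $X$ with

$$\{x\in K:\ p(x)>0\}\subset X\subset K,$$

and we replace $K$ by $X$ in (P), in (P$_\tau$) and in the definition of $S$. The main case is $X=K$. If $m=1$ and $h_1=g$ is continuous, the choice $X=\{x\in K:g(x)\ge0\}$ gives the constraint $g(x)=0$ and the penalized problem of [1, Theorem 1].

We shall often use an elementary observation.

**(E)** *If $\alpha$ is finite and $f+\bar\tau p\ge\alpha$ on $X$, then (P) and (P$_\tau$) are equivalent for every $\tau>\bar\tau$.*

Indeed, $f+\tau p$ equals $f$ on $S$ and exceeds $\alpha$ on $X\setminus S$.

For a nonempty face $F$ of $K$ and a nonempty set $I\subset\{1,\dots,m\}$, let

$$M(F,I):=\sup_{z\in F}\ \min_{j\in I}h_j(z).$$

Call the pair $(F,I)$ *positive* if $M(F,I)>0$. There are finitely many pairs. We can therefore fix a real number $\delta>0$ and, for each positive pair, a point $z(F,I)\in F$ such that

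$$h_j(z(F,I))\ge\delta\quad\text{for all } j\in I.\tag{1}$$

Any $\delta>0$ smaller than all the positive values $M(F,I)$ will do. Let $Z$ be the set of the chosen points. It is a nonempty finite subset of $X$.

Classifying points by their active constraints is familiar in reverse convex programming [15]. Here it yields the following quantitative statement.

**Theorem 1** *Every $x\in X$ with $p(x)<\delta$ can be written as*

$$x=(1-\theta)y+\theta z,\qquad y\in S,\quad z\in\operatorname{co}Z,\quad 0\le\theta\le p(x)/\delta.\tag{2}$$

*Proof* Let $\mathcal T$ be the set of triples $(\theta,y,z)\in[0,1]\times X\times\operatorname{co}Z$ such that

$$x=(1-\theta)y+\theta z,\qquad(1-\theta)p(y)+\theta\delta\le p(x).$$

It contains $(0,x,z)$ for every $z\in Z$. On $\mathcal T$ we have $\theta\le p(x)/\delta<1$, so $y=(x-\theta z)/(1-\theta)$ stays bounded. Since $X$ is closed and $p$ is lower semicontinuous, $\mathcal T$ is compact. Take $(\theta,y,z)\in\mathcal T$ with $\theta$ maximal. It suffices to show that $p(y)=0$.

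Suppose that $p(y)>0$. Let $F$ be the face with $y\in\operatorname{ri}F$, and let $I:=\{j:h_j(y)=p(y)\}$. The pair $(F,I)$ is positive. Put

$$z':=z(F,I),\qquad y':=\frac{y-\mu z'}{1-\mu},$$

where $\mu\in(0,1)$ is small. Then $y'\in\operatorname{ri}F$. By continuity on $\operatorname{ri}F$, we have $p(y')>0$ and $p(y')=h_j(y')$ for some $j\in I$. In particular $y'\in X$. Concavity of this $h_j$ and (1) give

$$p(y)=h_j(y)\ge(1-\mu)p(y')+\mu\delta.$$

Set $\theta':=\theta+(1-\theta)\mu$ and $z'':=(\theta z+(1-\theta)\mu z')/\theta'\in\operatorname{co}Z$. Then $x=(1-\theta')y'+\theta'z''$, and

$$(1-\theta')p(y')+\theta'\delta=(1-\theta)\big[(1-\mu)p(y')+\mu\delta\big]+\theta\delta\le p(x).$$

Thus $(\theta',y',z'')\in\mathcal T$ and $\theta'>\theta$, which contradicts maximality. □

**Theorem 2** *Let $f$ be a finite concave function on $K$ and suppose that $\alpha$ is finite. Put $\tau_0:=(\alpha-\min_Zf)^+/\delta$.*

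(i) *For all $x\in X$ with $p(x)<\delta$, one has $f(x)+\tau_0p(x)\ge\alpha$.*

(ii) *The penalty $p$ is exact if and only if $\alpha(\tau_1)>-\infty$ for some $\tau_1\ge0$. In that case (P) and (P$_\tau$) are equivalent for all*

$$\tau>\max\Big\{\tau_0,\ \tau_1+\frac{\alpha-\alpha(\tau_1)}{\delta}\Big\}.\tag{3}$$

*In particular, if $f$ is bounded below on $X$, they are equivalent for all $\tau>(\alpha-\alpha(0))/\delta$.*

*Proof* (i) Decompose $x$ as in (2). By concavity, $f(z)\ge\min_Zf$ and

$$f(x)\ge(1-\theta)f(y)+\theta f(z)\ge\alpha-\theta(\alpha-\min_Zf)\ge\alpha-\tau_0p(x).$$

(ii) Necessity is clear. For sufficiency, let $\bar\tau$ be the right-hand side of (3). If $p(x)\ge\delta$, then

$$f(x)+\bar\tau p(x)\ge\alpha(\tau_1)+(\bar\tau-\tau_1)\delta\ge\alpha.\tag{4}$$

The other points of $X$ are covered by (i), so (E) applies. For the last assertion take $\tau_1=0$ and note that $\min_Zf\ge\alpha(0)$. □

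*Remark 1* The passage from (i) to (ii) is standard, see [6]. The content of the theorem is that the calmness property (i) always holds for concave data. Boundedness from below is not automatic, as shown by $K=[0,\infty)$, $f(x)=-x^2$, $h_1(x)=x-1$.

When $K$ is bounded, only the pairs with $|I|>\dim F$ matter. Put

$$\delta_*:=\min\{M(F,I):\ (F,I)\text{ positive},\ |I|>\dim F\},$$

with $\min\emptyset=+\infty$.

**Theorem 3** *Let $K$ be bounded, let $f$ be a finite concave function on $K$, and let $S\ne\emptyset$. Then (P) and (P$_\tau$) are equivalent for all $\tau>(\alpha-\alpha(0))/\delta_*$.*

*Proof* The values $\alpha$ and $\alpha(0)$ are finite, by lower semicontinuity and compactness. By (E), it is enough to prove that $\alpha(\tau)=\alpha$ for every $\tau$ in the stated range. Suppose that $\alpha(\tau)<\alpha$.

The minimizers of $\Phi:=f+\tau p$ on $X$ form a nonempty compact set disjoint from $S$. Let $y$ be a minimizer of largest norm. Let $F$ be the face with $y\in\operatorname{ri}F$, and let $I:=\{j:h_j(y)=p(y)\}$. On a neighbourhood of $y$ in $F$ we have $p=\max_{j\in I}h_j>0$, so this neighbourhood lies in $X$.

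Let $\xi_0$ and $\xi_j$ be supergradients at $y$ of the restrictions of $f$ and $h_j$ to $F$. For $d$ parallel to $F$ and small $t>0$,

$$0\le\Phi(y+td)-\Phi(y)\le t\Big[\langle\xi_0,d\rangle+\tau\max_{j\in I}\langle\xi_j,d\rangle\Big].\tag{5}$$

If $|I|\le\dim F$, there is a direction $d\neq0$ parallel to $F$ for which the numbers $\langle\xi_j,d\rangle$, $j\in I$, are all equal. Applying (5) to $d$ and $-d$ shows that the bracket vanishes for both. Hence $y+td$ and $y-td$ are minimizers. One of them has larger norm than $y$, which is impossible. Therefore $|I|>\dim F$. Since $M(F,I)\ge p(y)>0$, it follows that $M(F,I)\ge\delta_*$.

Now let $z\in F$ satisfy $\min_{j\in I}h_j(z)>0$, so that $z\in X$. From (5) with $d=y-z$ and the supergradient inequalities,

$$0\le f(y)-f(z)+\tau\Big(p(y)-\min_{j\in I}h_j(z)\Big).$$

Thus $\alpha(\tau)\ge\alpha(0)+\tau\min_{j\in I}h_j(z)$. Taking the supremum over $z$ gives $\alpha(\tau)\ge\alpha(0)+\tau\delta_*>\alpha$, a contradiction. □

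*Remark 2* For $m=1$, the number $\delta_*$ is the least positive value of $h_1$ at a vertex of $K$. Theorem 3 therefore contains [1, Theorem 1] together with its parameter. The threshold cannot be lowered in general: take $K=[0,1]$, $f(x)=-x$, $h_1(x)=x$.

## 3 Error bounds for concave inequality systems

From now on $X=K$ and $S\ne\emptyset$, and we fix a point $x^0\in S$.

### 3.1 Arbitrary concave constraints

Theorem 1 gives the following quantitative form of [1, Theorems 4–6], with no smoothness or continuity assumption. See also [3].

**Corollary 1** (i) *If $K$ has finite diameter $\Delta$, then $d(x,S)\le(\Delta/\delta)\,p(x)$ for all $x\in K$.*

(ii) *For arbitrary $K$, there is $\tau>0$ such that $d(x,S)\le\tau(1+\|x\|)\,p(x)$ for all $x\in K$.*

*Proof* (i) The inequality is trivial if $p(x)\ge\delta$. Otherwise (2) gives $\|x-y\|=\theta\|z-y\|\le\Delta p(x)/\delta$.

(ii) If $p(x)\le\delta/2$, then (2) gives

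$$\|x-y\|=\frac{\theta}{1-\theta}\|x-z\|\le\frac{2p(x)}\delta\Big(\|x\|+\max_{z'\in Z}\|z'\|\Big).$$

Otherwise $d(x,S)\le\|x\|+\|x^0\|\le(2p(x)/\delta)(\|x\|+\|x^0\|)$. □

*Remark 3* No smaller power of $1+\|x\|$ works for all concave systems. For $a>1$ take $K=[1,\infty)\times[0,\infty)$ and $h_1(x)=1-x_2^ax_1^{1-a}$, so that $S=\{x\in K:x_2\ge x_1^{1-1/a}\}$. For $t\ge2$, the point $(t,0)$ has residual $1$ and lies at distance at least $(t/2)^{1-1/a}$ from $S$. A bound in terms of $p$ alone thus requires more structure.

### 3.2 Global error bounds for constraints of power type

We say that the constraints are *of power type* if

$$h_j(x)=\langle b_j,x\rangle-\varphi_j(A_jx),\qquad x\in\mathbb R^n,\tag{6}$$

where $A_j$ is an $n_j\times n$ matrix, $\varphi_j:\mathbb R^{n_j}\to\mathbb R$ is convex, and for some $q_j>1$ and $c,c'>0$,

$$c\|y\|^{q_j}-c'\le\varphi_j(y)\le c'(1+\|y\|^{q_j})\qquad\text{for all }y.\tag{7}$$

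A concave quadratic $\langle b,x\rangle+r-\langle Qx,x\rangle$ has this form, with $A=Q^{1/2}$ and $q=2$. This includes affine functions. So does $\langle b,x\rangle+r-|Ax-a|^q$, for any norm $|\cdot|$ and any $q>1$. Differentiability is not required.

The exponent of the error bound comes from a reduction of the recession cone. The construction is analogous to facial reduction [16] and to the degree of singularity of [10], but it takes place at infinity.

**The reduction.** Start from $C_0:=0^+K$, $\lambda_0:=0$ and $J_0:=\emptyset$. At stage $i$, call an index $j$ *eligible* if $j\notin J_i$ and $A_jC_i=\{0\}$. For such $j$ put

$$\kappa(j):=\min\{l:\ A_jC_l=\{0\}\},\qquad t_j:=\max\{1,\ q_j\lambda_{\kappa(j)}\}.$$

If no index is eligible, stop. Otherwise set

$$\begin{aligned}\lambda_{i+1}&:=\min\{t_j:\ j\text{ eligible}\},\\ J_{i+1}&:=J_i\cup\{j\text{ eligible}:\ t_j=\lambda_{i+1}\},\\ C_{i+1}&:=\{u\in C_i:\ \langle b_j,u\rangle\le0\ \text{ for all }j\in J_{i+1}\}.\end{aligned}$$

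The process stops at some stage $s\le m$. Let $N$ be the least index with $C_N=C_s$, and define

$$C:=C_N,\qquad\gamma:=\max\{1,\lambda_N\}.\tag{8}$$

All the cones are polyhedral, so the tests $A_jC_i=\{0\}$ and $C_{i+1}=C_i$ can be carried out by linear programming.

We record two properties. First,

$$0=\lambda_0<\lambda_1<\dots<\lambda_s,\qquad\text{with }\lambda_1=1\text{ if }s\ge1.$$

Indeed, an index eligible at a stage $i\ge1$ either was left over from stage $i-1$, so that $t_j>\lambda_i$, or has $\kappa(j)=i$, so that $t_j=q_j\lambda_i>\lambda_i$.

Second, every $j$ with $A_jC=\{0\}$ belongs to $J_s$. If $\iota(j)$ denotes the least $i$ with $j\in J_i$, then

$$\kappa(j)<\iota(j),\qquad\lambda_{\iota(j)}=t_j,\qquad\langle b_j,\cdot\rangle\le0\ \text{ on }C_{\iota(j)}\supset C.\tag{9}$$

**Theorem 4** *Let $K$ be a polyhedral convex set, let the constraints be of power type, and let $S\neq\emptyset$. Let $\gamma$ be given by (8).*

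(i) *There is $\tau>0$ such that*

$$d(x,S)\le\tau\big(p(x)+p(x)^\gamma\big)\qquad\text{for all }x\in K.\tag{10}$$

(ii) *If $N\ge1$, there are a linear function $\ell$, bounded above on $S$, and points $x(t)\in K$, $t\ge1$, such that*

$$p(x(t))=O(t)\quad\text{and}\quad \ell(x(t))/t^\gamma\to1\qquad(t\to\infty).$$

(iii) *The number $\gamma$ is the least exponent in $[1,\infty)$ for which (10) holds with some $\tau$. In particular, a global Lipschitz error bound holds if and only if $\gamma=1$.*

We need two lemmas. The first uses Hoffman's theorem [8]: the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities.

**Lemma 1** *There is $\tau>0$ such that $d(x,C)\le\tau(1+p(x))^\gamma$ for all $x\in K$.*

*Proof* Write $r=1+p(x)$. We show by induction that $d(x,C_i)=O(r^{\lambda_i})$, uniformly on $K$. This holds for $i=0$, because $K$ is the sum of a polytope and $C_0$.

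Assume it up to $i$, and let $j\in J_{i+1}\setminus J_i$. Since $A_j$ vanishes on $C_{\kappa(j)}$ and $\kappa(j)\le i$, we have $\|A_jx\|=O(r^{\lambda_{\kappa(j)}})$. By (6) and (7),

$$\langle b_j,x\rangle=h_j(x)+\varphi_j(A_jx)\le r+O(r^{q_j\lambda_{\kappa(j)}})=O(r^{\lambda_{i+1}}).$$

The inequalities defining $C_i$ are violated at $x$ by $O(r^{\lambda_i})$. Hoffman's theorem now gives $d(x,C_{i+1})=O(r^{\lambda_{i+1}})$. The case $i=N$ proves the lemma. □

The second lemma splits a sequence according to its rates of growth. This splitting is a standard device, developed systematically in [17]. What we need from it is property (c): a single direction along which every constraint with a large nonlinear part decreases at a rate comparable to its supergradient.

**Lemma 2** *Let $x^k\in\mathbb R^n$ and $\rho_k\ge1$ be sequences, let $v\in\mathbb R^n$, and let $\mathcal A\subset\mathbb R^n$ be finite. After passing to a subsequence, there are a subspace $E$, points $\bar x^k\in E$, numbers $\eta,\beta>0$ and a vector $u\in E+\eta v$ with the following properties.*

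(a) *$x^k-\bar x^k=O(\rho_k)$.*

(b) *Let $a\in\mathcal A$ be such that $\langle a,x^k\rangle/\rho_k$ is bounded above. Then either $a\perp E$, or $\langle a,\bar x^k\rangle\to-\infty$ and $\langle a,u\rangle<0$.*

(c) *If $A_jE\ne\{0\}$, then $h_j$ has supergradients $g_j^k$ at $x^k$ such that $\|g_j^k\|\to\infty$ and $\langle g_j^k,u\rangle\le-\beta\|g_j^k\|$ for large $k$.*

*Proof* We construct orthonormal vectors $e_1,e_2,\dots$ inductively. Given $e_1,\dots,e_{i-1}$, let $w^k$ be the component of $x^k$ orthogonal to them. If $w^k/\rho_k$ has a bounded subsequence, pass to it and stop. Otherwise pass to a subsequence along which $w^k/\|w^k\|$ converges, and call the limit $e_i$. Then $R_i^k:=\langle x^k,e_i\rangle$ satisfies $R_i^k/\|w^k\|\to1$, and $w^k-R_i^ke_i=o(R_i^k)$.

The construction ends with $e_1,\dots,e_\nu$, where $0\le\nu\le n$. We have $R_{i+1}^k=o(R_i^k)$ and $R_i^k/\rho_k\to\infty$. For a small $\varepsilon>0$, put

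$$E:=\operatorname{span}\{e_1,\dots,e_\nu\},\qquad\bar x^k:=\sum_{i=1}^\nu R_i^ke_i,\qquad u:=\sum_{i=1}^\nu\varepsilon^ie_i+\varepsilon^{\nu+1}v,$$

and $\eta:=\varepsilon^{\nu+1}$. Property (a) holds by construction.

Let $B$ be a linear map that does not vanish on $E$, and let $i$ be the first index with $Be_i\ne0$. Then

$$\lim_{k\to\infty}\frac{Bx^k}{R_i^k}=\lim_{k\to\infty}\frac{B\bar x^k}{R_i^k}=\lim_{\varepsilon\to0}\frac{Bu}{\varepsilon^i}=Be_i.\tag{11}$$

For (b), suppose that $a\not\perp E$ and take $B=\langle a,\cdot\rangle$. The first limit in (11) is nonpositive, so $\langle a,e_i\rangle<0$. The other two limits give the assertion for all small $\varepsilon$.

For (c), take $B=A_j$ and write $R_k=R_i^k$, $q=q_j$ and $y^k=A_jx^k$. Choose $\xi^k\in\partial\varphi_j(y^k)$ and put $g_j^k:=b_j-A_j^T\xi^k$. The subgradient inequality gives

$$\langle\xi^k,y^k\rangle\ge\varphi_j(y^k)-\varphi_j(0),\qquad\|\xi^k\|\,\|y^k\|\le\max_{\|y\|\le2\|y^k\|}\varphi_j(y)-\varphi_j(y^k).$$

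By (7) and (11), the sequence $\xi^k/R_k^{q-1}$ is therefore bounded, and

$$\liminf_{k\to\infty}\big\langle\xi^k/R_k^{q-1},\,A_je_i\big\rangle\ge c\|A_je_i\|^q>0.$$

For small $\varepsilon$, this lower limit remains positive when $A_je_i$ is replaced by $A_ju/\varepsilon^i$. Since $q>1$, we have $R_k^{q-1}\to\infty$. Hence $g_j^k/R_k^{q-1}$ is bounded and $\limsup_k\langle g_j^k,u\rangle/R_k^{q-1}<0$. This proves (c) for the index $j$.

Only finitely many $a$ and $j$ occur, so one choice of $\varepsilon$ and $\beta$ serves them all. □

Call a point $v$ of a convex cone $D$ *generic in $D$* if $A_jv\ne0$ whenever $A_jD\ne\{0\}$. Generic points are dense in $D$, because the other points lie in finitely many proper subspaces of $\operatorname{span}D$.

*Proof of Theorem 4* (i) Suppose that (10) fails for every $\tau$. Then there are points $x^k\in K$, with $r_k:=p(x^k)>0$, such that

$$d(x^k,S)/(r_k+r_k^\gamma)\to\infty.\tag{12}$$

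We may assume that either $(r_k)$ is bounded or $1\le r_k\to\infty$.

In both cases we use the following consequence of Lemma 2(c). Let $\sigma_k\ge r_k$ and $\|d^k\|\le T_0\sigma_k$, and let $T\ge(1+T_0)/\beta$. If $A_jE\ne\{0\}$, concavity gives, for large $k$,

$$h_j(x^k+d^k+T\sigma_ku)\le r_k+\sigma_k\|g_j^k\|(T_0-T\beta)\le\sigma_k(1-\|g_j^k\|)\le0.\tag{13}$$

*Case 1: $(r_k)$ is bounded.* Fix a finite system of linear inequalities defining $K$. Apply Lemma 2 with $\rho_k=1$ and $v=0$, letting $\mathcal A$ consist of the outer normals of these inequalities and the vectors $b_j$. Then $u\in E$, and $w^k:=x^k-\bar x^k$ is bounded.

If $A_jE=\{0\}$, then $A_jx^k=A_jw^k$ is bounded. So $\langle b_j,x^k\rangle=h_j(x^k)+\varphi_j(A_jx^k)$ is bounded above. By (b), the indices fall into three classes:

- $I_0$, where $A_jE=\{0\}$ and $b_j\perp E$;
- $I_1$, where $A_jE=\{0\}$ and $\langle b_j,\bar x^k\rangle\to-\infty$;
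- $I_2$, where $A_jE\ne\{0\}$.

Likewise, each normal $a$ of $K$ satisfies $a\perp E$ or $\langle a,\bar x^k\rangle\to-\infty$. Let $K'\supset K$ be the polyhedron defined by the inequalities with $a\perp E$, and let

$$S':=\{w\in K':\ h_j(w)\le0,\ j\in I_0\}\supset S.$$

The sets $K'$ and $S'$, and the functions $h_j$ with $j\in I_0$, are invariant under translations by $E$. Hence $w^k\in K'$ and $h_j(w^k)\le r_k$ for $j\in I_0$. Since $(w^k)$ is bounded, Corollary 1(ii) applied to $S'$ provides vectors $d^k=O(r_k)$ with $w^k+d^k\in S'$. (If $S'=K'$, take $d^k=0$.)

For a large fixed $T$, put

$$y^k:=x^k+d^k+Tr_ku\in S'+E=S'.$$

By (13) with $\sigma_k=r_k$, the constraints in $I_2$ hold at $y^k$ for large $k$. Since $y^k-\bar x^k$ is bounded, so do the constraints in $I_1$ and the remaining inequalities of $K$. Thus $y^k\in S$ and $\|y^k-x^k\|=O(r_k)$, contrary to (12).

*Case 2: $r_k\to\infty$.* Write $C=\{w:\langle a,w\rangle\le0,\ a\in\mathcal A\}$ with $\mathcal A$ finite. Apply Lemma 2 with $\rho_k=r_k^\gamma$ and with $v$ generic in $C$.

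By Lemma 1, $\langle a,x^k\rangle/\rho_k$ is bounded above for each $a\in\mathcal A$. If $a\perp E$, then $\langle a,\bar x^k\rangle=0$ and $\langle a,u\rangle=\eta\langle a,v\rangle\le0$. Together with (b), this shows that $u\in C$, and that $\bar x^k\in C$ for large $k$. For a large fixed $T$, put

$$y^k:=x^0+\bar x^k+T\rho_ku\in x^0+C\subset K.$$

Then $y^k=x^k+d^k+T\rho_ku$, where $d^k:=x^0+\bar x^k-x^k=O(\rho_k)$. We check that every constraint holds at $y^k$ for large $k$.

If $A_jC=\{0\}$, then (9) gives $h_j(y^k)=h_j(x^0)+\langle b_j,y^k-x^0\rangle\le0$.

If $A_jE\ne\{0\}$, use (13) with $\sigma_k=\rho_k$.

In the remaining case, $A_jE=\{0\}$ and $A_ju=\eta A_jv\ne0$. Then $A_jx^k=O(\rho_k)$ and $A_jy^k=A_jx^0+T\rho_kA_ju$. In the identity

$$h_j(y^k)=h_j(x^k)+\langle b_j,y^k-x^k\rangle+\varphi_j(A_jx^k)-\varphi_j(A_jy^k),$$

the first two terms are bounded above by a multiple of $\rho_k$, and $\rho_k=o(\rho_k^{q_j})$. By (7),

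$$\limsup_{k\to\infty}h_j(y^k)/\rho_k^{q_j}\le c''-c\,(T\|A_ju\|)^{q_j},$$

with $c''$ independent of $T$. The right-hand side is negative for large $T$.

Thus $y^k\in S$ for large $k$, and $\|y^k-x^k\|=O(r_k^\gamma)$. This again contradicts (12), and (i) is proved.

(ii) Here $\gamma=\lambda_N$. For $i=1,\dots,N$, choose $u_i$ generic in $C_{i-1}$. Since $C_N$ is a proper closed subset of $C_{N-1}$, we may require $u_N\notin C_N$.

If $j\in J_N$ and $\kappa(j)\ge1$, then $A_ju_{\kappa(j)}\ne0$ and $\kappa(j)<\iota(j)\le N$. We can therefore choose $\varepsilon_1,\dots,\varepsilon_N>0$ successively so that, for all such $j$,

$$\varepsilon_{\iota(j)}\langle b_j,u_{\iota(j)}\rangle<c\,\|\varepsilon_{\kappa(j)}A_ju_{\kappa(j)}\|^{q_j}.\tag{14}$$

Define

$$x(t):=x^0+\sum_{i=1}^N\varepsilon_it^{\lambda_i}u_i\in K.$$

We estimate each constraint as $t\to\infty$.

If $A_jC_0=\{0\}$, then $j\in J_1$. So $A_jx(t)$ is constant and $\langle b_j,u_i\rangle\le0$ for $i\ge2$. Hence $h_j(x(t))\le\varepsilon_1t\langle b_j,u_1\rangle$.

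If $A_jC_{N-1}\ne\{0\}$, then $A_ju_N\ne0$. So $\varphi_j(A_jx(t))$ grows like $t^{q_j\lambda_N}$, while $\langle b_j,x(t)\rangle=O(t^{\lambda_N})$. Hence $h_j(x(t))\to-\infty$.

Otherwise $\kappa:=\kappa(j)$ satisfies $1\le\kappa\le N-1$. With $\iota:=\iota(j)$, we have $\lambda_\iota=q_j\lambda_\kappa$ by (9). Since $A_ju_i=0$ for $i>\kappa$, and $A_ju_\kappa\ne0$,

$$\varphi_j(A_jx(t))\ge\big(c\|\varepsilon_\kappa A_ju_\kappa\|^{q_j}+o(1)\big)t^{\lambda_\iota}.$$

If $\iota>N$, then $\langle b_j,x(t)\rangle=o(t^{\lambda_\iota})$. If $\iota\le N$, then $\langle b_j,u_i\rangle\le0$ for $i>\iota$, so

$$\langle b_j,x(t)\rangle\le\big(\varepsilon_\iota\langle b_j,u_\iota\rangle+o(1)\big)t^{\lambda_\iota}.$$

In both situations $h_j(x(t))\to-\infty$, in the second one because of (14).

We have shown that $p(x(t))=O(t)$. Since $u_N\in C_{N-1}\setminus C_N$, some $j\in J_N$ satisfies $\langle b_j,u_N\rangle>0$. Put

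$$\ell(x):=\frac{\langle b_j,x\rangle}{\varepsilon_N\langle b_j,u_N\rangle}.$$

Then $\ell(x(t))/t^\gamma\to1$. Moreover $\ell\le0$ on $C$, and $d(\cdot,C)$ is bounded on $S$ by Lemma 1. So $\ell$ is bounded above on $S$.

(iii) Only the case $\gamma>1$ needs proof, and then $N\ge1$. By (ii), $\liminf_{t\to\infty}d(x(t),S)/t^\gamma>0$. A bound (10) with an exponent $\gamma'\in[1,\gamma)$ would give $d(x(t),S)=O(t^{\gamma'})$, which is impossible. □

**Corollary 2** *Let $h_1,\dots,h_m$ be concave quadratic functions and let $S\ne\emptyset$. The least exponent $\gamma\ge1$ in (10) is $2^{(N-1)^+}$, and $N\le\min\{m,n\}$. For all $m$ and $n$, the value $2^{\min\{m,n\}-1}$ is attained by some system.*

*Proof* All $q_j$ equal $2$. By induction, every index eligible at stage $i$ has $\kappa(j)=i$ and enters $J_{i+1}$. Hence $\lambda_i=2^{i-1}$ for $1\le i\le s$, which gives the formula for $\gamma$. Also $N\le s\le m$.

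Let $N\ge1$. For $1\le i\le N-1$, some $A_j$ vanishes on $C_i$ but not on $C_{i-1}$, so $\dim C_i<\dim C_{i-1}$. Moreover $C_{N-1}\ne\{0\}$, because it contains $C_N$ strictly. Hence $N\le n$.

For the last assertion, let $l=\min\{m,n\}$ and $K=\mathbb R^n_+$. Take

$$h_1(x)=x_1,\qquad h_j(x)=x_j-x_{j-1}^2\quad(2\le j\le l),$$

and $h_j\equiv-1$ for $j>l$. Then $C_i=\{u\ge0:u_1=\dots=u_i=0\}$ for $i\le l$, and $N=l$. □

*Remark 4* By (10), a Lipschitz error bound holds on every set $\{x\in K:p(x)\le r\}$, although such a set may be unbounded. To treat points outside $K$, one includes the inequalities of $K$ among the $h_j$ and applies Theorem 4 on $\mathbb R^n$. If all constraints are affine, then $N\le1$ and (10) is Hoffman's bound.

*Remark 5* The assumption $q_j>1$ cannot be relaxed to $q_j\ge1$. On $K=\mathbb R^2$, the function $h_1(x)=1+x_1-\|x\|$ satisfies (6) and (7) with $q_1=1$, and $S=\{x:x_2^2\ge1+2x_1\}$. As $t\to\infty$, the points $(t,0)$ keep residual $1$, while their distance to $S$ tends to infinity.

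## 4 Exact penalty for DC and Lipschitz objectives

We first extend [1, Theorem 7] to arbitrary concave systems and to objectives that need not be Lipschitz. The result covers every DC function whose first convex component is Lipschitz on $K$ and whose second is finite on $K$. For example, the objective may contain the term $\sum_i\sqrt{x_i}$, or fixed charges, on a polytope in $\mathbb R^n_+$.

**Theorem 5** *Let $K$ have finite diameter $\Delta$, let $h_1,\dots,h_m$ be finite concave functions on $K$, and let $S\ne\emptyset$. Let $f=f_1+f_2$, where $f_1$ is Lipschitz on $K$ with constant $L$ and $f_2$ is finite and concave on $K$. Then (P) and (P$_\tau$) are equivalent for all*

$$\tau>\bar\tau:=\frac{\alpha-\alpha(0)+2L\Delta}{\delta}.$$

*Proof* The function $f$ is lower semicontinuous on $K$, so $\alpha$ and $\alpha(0)$ are finite. If $p(x)\ge\delta$, then clearly $f(x)+\bar\tau p(x)\ge\alpha$. Otherwise decompose $x$ as in (2). Since $\|x-y\|\le\theta\Delta$ and $\|x-z\|\le\Delta$,

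$$f_1(x)\ge(1-\theta)f_1(y)+\theta f_1(z)-2L\Delta\theta.$$

Adding the concavity inequality for $f_2$, we get

$$f(x)\ge(1-\theta)\alpha+\theta\alpha(0)-2L\Delta\theta\ge\alpha-\bar\tau p(x).$$

Now (E) applies. □

The Lipschitz assumption on $f_1$ cannot be replaced by continuity and convexity. Indeed, $p$ is not exact for $K=[0,1]$, $f(x)=-\sqrt x$, $h_1(x)=x$.

We turn to unbounded $K$. Part (i) below combines Theorem 4 with Clarke's penalization argument [18, Proposition 2.4.3]. Part (iii) shows that the exponent $\gamma$ is needed even for linear objectives.

**Theorem 6** *Under the assumptions of Theorem 4, the following hold.*

(i) *If $f$ is Lipschitz on $K$ and $\alpha$ is finite, then for all large $\tau$ problem (P) is equivalent to*

$$\inf\{f(x)+\tau(p(x)+p(x)^\gamma):\ x\in K\}.$$

(ii) *For such $f$, the penalty $p$ is exact if and only if $\alpha(\tau_1)>-\infty$ for some $\tau_1\ge0$.*

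(iii) *If $\gamma>1$, there is a linear $f$ with $\alpha$ finite such that $f+\tau(p+p^{\gamma'})$ is unbounded below on $K$ for all $\tau\ge0$ and all $\gamma'\in[1,\gamma)$.*

*Consequently, $p$ is exact for every Lipschitz objective with finite optimal value if and only if $\gamma=1$.*

*Proof* Let $L$ be a Lipschitz constant of $f$, and let $\tau'$ be the constant in (10). For $x\in K$,

$$f(x)\ge\alpha-L\,d(x,S)\ge\alpha-L\tau'\big(p(x)+p(x)^\gamma\big).$$

Observation (E) remains valid for the penalty $p+p^\gamma$, and this gives (i).

The same estimate yields $f(x)+2L\tau'p(x)\ge\alpha$ when $p(x)<1$. If $\alpha(\tau_1)>-\infty$, the points with $p(x)\ge1$ are handled as in (4), with $1$ in place of $\delta$. This proves sufficiency in (ii), and necessity is clear.

For (iii), take $f=-\ell$, with $\ell$ from Theorem 4(ii). Along $x(t)$, the penalized function equals $-(1+o(1))t^\gamma+O(t^{\gamma'})$, which tends to $-\infty$. □

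## 5 Conclusion

For a concave program with finitely many concave inequality constraints over a polyhedron, and with finite optimal value, the penalty fails to be exact only when every penalized problem is unbounded below. For feasible systems of power type, a Lipschitz error bound holds wherever the residual is bounded, and a finite cone reduction gives the least exponent of the global bound. Theorem 4 does not cover general concave polynomials, whose nonlinear parts may grow at different rates in different directions. We leave that case open.
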